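# What the Hessian Bound in a Converse Lyapunov Theorem Measures: Noise and Averaging in Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vidyasagar's convergence proof for stochastic approximation rests on a Lyapunov function whose Hessian is bounded above and below, yet it uses only the upper bound. We determine what each bound measures, for an $L$-Lipschitz vector field and a constant step size.

As the step size tends to zero, the worst-case ratio of accumulated squared error to noise energy in a single run tends to the best upper bound $M_+$. The best two-sided bound $M$ is the corresponding limit for networks of runs that average their iterates with history-dependent weights, when the variance removed by averaging is added to the noise energy. Both facts come from a duality that is exact at every step size.

We also prove that $M\le 16LM_+^2$ in every dimension, and that this order is attained from dimension two on. A standard algorithm sees the gap. For suitable smooth, globally exponentially stable planar fields, step sizes and independent multiplicative Gaussian noises, sufficiently many parallel runs converge if they are averaged at every step or never, but diverge in mean square if they are averaged at every second step.

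## 1. Problem Formulation

We seek a zero $\theta^*$ of a map $f:\mathbb R^d\to\mathbb R^d$ that can be evaluated only with error. The stochastic approximation (SA) algorithm of Robbins and Monro [1] is

$$\theta_{t+1}=\theta_t+\alpha_t\big(f(\theta_t)+\xi_{t+1}\big).\tag{1}$$

Throughout, $\theta^*=0$ and $|\cdot|$ is the Euclidean norm.

Gladyshev [2] analyzed (1) for passive $f$, with $|\theta|^2$ as the Lyapunov function. Vidyasagar [3] carried that argument over to exponentially stable fields, which gives an alternative to the ODE method of Borkar and Meyn [4]. His main step is to construct a function $V$ that, after scaling, satisfies

$$\langle\nabla V(\theta),f(\theta)\rangle\le-|\theta|^2,\qquad -2aI\preceq\nabla^2V(\theta)\preceq2aI.\tag{2}$$

Only the upper bound on the Hessian enters his convergence proof.

**Question 1.** Is the smallest possible $a$ in (2) a property of the algorithm, or only of the proof?

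**Question 2.** What does the unused lower bound cost, and what is it good for?

We show that the upper bound is exactly the price of noise, and the lower bound is exactly the price of averaging iterates under a worst-case averaging rule (Theorems 1 and 2). In the scale-free units $LM$ and $LM_+$, asking for the lower bound can square the constant, and cannot do worse (Theorem 3). The same square governs the worst-case stability of SA with periodic averaging (Theorems 4 and 5).

## 2. Assumptions and Definitions

### 2.1 The vector field

Let $s(t,\theta)$ be the flow of $\dot\theta=f(\theta)$.

**(F1)** $f(0)=0$ and $f$ is globally $L$-Lipschitz. We fix $K\in(0,L]$ with $|f(\theta)|\le K|\theta|$.

**(F2)** The origin is globally exponentially stable: $|s(t,\theta)|\le\mu e^{-\gamma t}|\theta|$ for all $t\ge0$ and all $\theta$, with $\gamma>0$.

**(F3)** $f\in C^2$, and $\sup_\theta|\theta|\,\|\nabla^2f_i(\theta)\|<\infty$ for each $i$.

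Only (F1) is a standing assumption.

### 2.2 Networks

Fix $\alpha>0$ and write $F\theta=\theta+\alpha f(\theta)$. A *network* consists of $N$ agents that start from a common deterministic point $\theta_0$ and follow

$$\phi^i_{t+1}=F\theta^i_t+\alpha\xi^i_{t+1},\qquad \theta^i_{t+1}=\sum_{j=1}^NW^{ij}_{t+1}\phi^j_{t+1}.\tag{3}$$

Schemes of this kind go back to [5]. A *single run* is the case $N=1$, which is (1) with a constant step size. The following assumptions refer to a filtration $\{\mathcal F_t\}$.

**(N1)** Each $\xi^i_t$ is $\mathcal F_t$-measurable and square integrable, and $E(\xi^i_{t+1}\mid\mathcal F_t)=0$.

**(N2)** $E(|\xi^i_{t+1}|^2\mid\mathcal F_t)\le\sigma^2(1+|\theta^i_t|^2)$.

**(W)** The matrix $W_t$ is doubly stochastic and $\mathcal F_t$-measurable.

Every network satisfies (N1) and (W). We assume (N2) only where stated. Define

$$R_T=\frac\alpha N\sum_{t=0}^{T-1}\sum_iE|\theta^i_t|^2,\qquad Q_T=\frac{\alpha^2}N\sum_{t=1}^{T}\sum_iE|\xi^i_t|^2,$$

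$$D_T=\frac1N\sum_{t=1}^T\sum_iE\big(|\phi^i_t|^2-|\theta^i_t|^2\big)=\frac1N\sum_{t=1}^T\sum_{i,j}E\big(W^{ij}_t|\phi^j_t-\theta^i_t|^2\big).$$

Thus $R_T$ is the accumulated error, $Q_T$ is the variance injected by noise, and $D_T$ is the variance removed by averaging.

The **single-run gain** $G_\alpha$ is the least $c$ such that $R_T\le cQ_T$ for all $T$ and all single runs started at $0$. The **network gain** $\Gamma_\alpha$ is the least $c$ such that $R_T\le c(Q_T+D_T)$ for all $T$ and all networks started at $0$.

### 2.3 Lyapunov functions

For $0<a<\infty$ and $0\le b\le\infty$, let $\mathcal C(a,b)$ be the set of $V:\mathbb R^d\to\mathbb R_+$ such that

$$V(0)=0,\qquad V-a|\cdot|^2\text{ is concave},\qquad V+b|\cdot|^2\text{ is convex}.$$

The last condition is dropped when $b=\infty$. For finite $b$, the last two conditions say that $\nabla V$ is Lipschitz and $-2bI\preceq\nabla^2V\preceq2aI$ almost everywhere.

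Let $\partial V(\theta)$ be the nonempty set of vectors $p$ with

$$V(\theta+v)\le V(\theta)+\langle p,v\rangle+a|v|^2\quad\text{for all }v.\tag{4}$$

We write $\dot V\le-r|\theta|^2$ if $\langle p,f(\theta)\rangle\le-r|\theta|^2$ for all $\theta$ and all $p\in\partial V(\theta)$. Set

$$M=\inf\{a:\ \dot V\le-|\theta|^2\text{ for some }V\in\mathcal C(a,a)\},$$

$$M_+=\inf\{a:\ \dot V\le-|\theta|^2\text{ for some }V\in\mathcal C(a,\infty)\}.$$

Any of these four constants may be infinite, and $1/\infty=0$. If $f$ is differentiable at $0$, requiring $V$ to be smooth does not change $M$ (Lemma 2). So $M$ is the best constant in (2).

## 3. Earlier Results

**Theorem (Vidyasagar [3]).** *Under (F1)–(F3), there is a $C^2$ function $V$, comparable to $|\theta|^2$, that satisfies (2) with a finite $a$. If (N1) and (N2) also hold and $\sum\alpha_t^2<\infty$, the iterates (1) are almost surely bounded. If moreover $\sum\alpha_t=\infty$, they converge to $0$ almost surely.*

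Smooth Lyapunov functions now give many finite-time upper bounds for SA; see the survey [6]. Our concern is the reverse implication, from the performance of the algorithm to the curvature of $V$. Exact converse theorems are known for time averages [7] and decay rates [8] of ODEs, but they do not constrain the Hessian.

We borrow several ideas.

- The single-run half of Theorem 1 applies the available storage function of Willems [9], in the manner of Burkholder's method [10].
- The closest precedent for the network half is due to Bołbotowski and Bouchitté [11]. They show that maximizing $\int V\,d(\nu-\mu)$ under a two-sided Hessian bound is dual to a transport problem in which two martingales share their endpoint. In their setting the two measures are given, and there is no dynamics.
- Obtaining a potential from the absence of profitable cycles by the Hahn–Banach theorem is classical; see for example [12].
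- We use the Lasry–Lions regularization [13], and the fact that convex envelopes preserve upper curvature bounds [14].

For gradient fields, periodic averaging is known as local SGD [15, 16]. Theorem 4 adapts the argument of Stich [15]. Glasgow, Yuan and Ma [17] identified the noise-induced bias of local steps, and used it to prove lower bounds for convex objectives. That bias also drives Theorem 5, where it causes divergence. Weinberger [18] showed that equal diffusion can destabilize a stable ODE, which is a deterministic relative of this effect.

To our knowledge, the two-sided duality, the sharp comparison of $M$ with $M_+$, and the example in Theorem 5 are new.

## 4. New Converse Lyapunov Theorems

**Theorem 1.** *Assume (F1). Let $\alpha>0$, $0<a<\infty$ and $0\le b<\infty$. The following are equivalent.*

1. *Every network started at $0$ satisfies $R_T\le aQ_T+bD_T$ for all $T$.*
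2. *There is a $V\in\mathcal C(a,b)$ such that*
$$V(F\theta)\le V(\theta)-\alpha|\theta|^2\quad\text{for all }\theta.\tag{5}$$

*Likewise, $R_T\le aQ_T$ holds for all $T$ and all single runs started at $0$ if and only if some $V\in\mathcal C(a,\infty)$ satisfies (5).*

No constant is lost in either direction. The proof shows that statement 1 need only be tested on networks of a simple kind. Their noises are conditionally independent, and each $W_t$ takes plain averages over the blocks of a history-dependent partition of the agents.

**Theorem 2.** *Assume (F1). For every $\alpha>0$,*

$$\Big|\frac1{\Gamma_\alpha}-\frac1M\Big|\le\alpha K^2.$$

*If $\alpha L\le1/2$, then also*

$$-\alpha K^2\le\frac1{G_\alpha}-\frac1{M_+}\le11\alpha KL.$$

*In particular, $\Gamma_\alpha\to M$ and $G_\alpha\to M_+$ as $\alpha\to0$.*

These bounds do not involve the dimension, $\mu$ or $\gamma$. They show that the constant in (2) belongs to the network. The next theorem says how far it can be from the constant of a single run.

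**Theorem 3.** *Assume (F1). Then*

$$M_+\le M\le16\,LM_+^2.$$

*If $d=1$ or $f$ is linear, then $M=M_+$. On the other hand, there is a $c>0$ such that, for each $d\ge2$ and arbitrarily large $L$, some field satisfying (F1)–(F3) has*

$$\tfrac12\le M_+\le\tfrac32\qquad\text{and}\qquad M\ge cL.$$

Thus the exponent in $LM\le16(LM_+)^2$ cannot be lowered.

## 5. Stochastic Approximation with Periodic Averaging

A network has **period $H$** if $W_t$ replaces all iterates by their mean when $H$ divides $t$, and $W_t=I$ otherwise. These weights are fixed in advance.

**Theorem 4.** *Assume (F1), $\alpha K^2M_+<1/4$ and $\alpha HL\le1$. Consider a network of period $H$ in which the noises of different agents are conditionally uncorrelated. Then*

$$R_T\le2M_+|\theta_0|^2+gQ_T,\qquad g=\frac{2M_+}N+104\,\alpha(H-1)L^2M_+^2.$$

*If (N2) holds and $\beta:=\alpha\sigma^2g<1$, then $\limsup_TR_T/(\alpha T)\le\beta/(1-\beta)$.*

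The term containing $M_+^2$ does not decrease with $N$, and can far exceed the single-run gain. It cannot be removed.

**Theorem 5.** *There are absolute constants $c,C>0$ with the following property. Let $H\ge2$ be an integer, $0<\tau\le c$ and $0<\varepsilon\le c\tau$. Put*

$$\alpha=\frac{\tau\varepsilon}H,\qquad\varsigma^2=\frac H{\tau^2},\qquad\xi^i_{t+1}=\varsigma\,|\theta^i_t|\,\zeta^i_{t+1},$$

*where the $\zeta^i_t$ are independent standard Gaussian vectors in $\mathbb R^2$. There is a $C^\infty$ field on $\mathbb R^2$ satisfying (F1)–(F3), with $M_+\le3/2$, $K\le C$ and $L\le C/\varepsilon$, for which the following hold.*

1. *If the agents average at every step, or never, then for all $N$ and $\theta_0$,*
$$E|\theta^i_t|^2\le2(1-\alpha/2)^t|\theta_0|^2.$$
2. *If they average with period $H$ and $\theta_0=(1,0)$, then*
$$P\big(|\theta^i_{nH}|\ge(1+\tau\varepsilon)^n\big)\ge1-\frac{Cn}{N\tau^2}.$$
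*If also $N\ge2C/(\tau^3\varepsilon)$, then $E|\theta^i_{nH}|^2\ge(1+\tau\varepsilon)^n$ for every $n$.*

For small $c$, these examples satisfy the step size restrictions of Theorem 4, and (N2) holds with $\sigma^2=2\varsigma^2$. Since $\alpha^2H\varsigma^2=\varepsilon^2$, the number $\beta$ is bounded by an absolute constant. So the stability condition $\beta<1$ is sharp up to an absolute factor, for every $H\ge2$. Meanwhile $\alpha\sigma^2M_+\le3\varepsilon/\tau$, the quantity that matters for a single run, can be arbitrarily small.

## 6. Proofs

### 6.1 Preliminaries

**Lemma 1.** *If $V\in\mathcal C(a,\infty)$, then $V(\theta)\le a|\theta|^2$ and $|p|\le2a|\theta|$ for $p\in\partial V(\theta)$. If also $\dot V\le-|\theta|^2$, then $aK\ge1/2$ and*

$$V(\theta)\ge\int_0^\infty|s(t,\theta)|^2dt\ge\frac{|\theta|^2}{2K}.$$

*Proof.* Since $V\ge0=V(0)$, inequality (4) at the origin forces $p=0$ there. This gives the first bound. Taking $v=-p/(2a)$ in (4) gives $|p|^2\le4aV(\theta)$, hence the second.

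By (4), the upper right derivative of $V(s(t,\theta))$ is at most $-|s(t,\theta)|^2$. Integrate, and use $|s(t,\theta)|\ge e^{-Kt}|\theta|$. Comparing with the first bound gives $aK\ge1/2$. ∎

**Lemma 2.** *If $f$ is differentiable at $0$, the infimum defining $M$ may be taken over $C^\infty$ functions.*

*Proof.* Let $V\in\mathcal C(a,a)$ satisfy $\dot V\le-|\theta|^2$, and let $A=\nabla f(0)$. Applying Lemma 1 at $r\theta$ and letting $r\to0$ gives

$$V_0(\theta):=\int_0^\infty|e^{At}\theta|^2dt\le a|\theta|^2.\tag{6}$$

So $V_0\in\mathcal C(a,0)$. Given $\eta>0$, we have $\dot V_0\le-(1-\eta)|\theta|^2$ on a small ball.

Choose a smooth $\omega:\mathbb R^d\to[0,1]$, supported in that ball and equal to $1$ near $0$, with $|\theta||\nabla\omega|+|\theta|^2\|\nabla^2\omega\|\le\eta$. A slowly varying function of $\log|\theta|$ will do. By Lemma 1, $\omega V_0+(1-\omega)V$ has Hessian bound $2a+O(\eta)$ and decay rate $1-O(\eta)$.

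Convolve with an even mollifier of radius $\rho$, and subtract the value at $0$. The function is unchanged near $0$, where it is quadratic. Elsewhere its value and gradient change uniformly by $O(\rho)$. Take $\rho$ small, rescale to restore decay rate one, and let $\eta\to0$. ∎

### 6.2 Proof of Theorem 1

**Statement 2 implies statement 1.** Jensen's inequality for the concave function $V-a|\cdot|^2$, together with (5), gives

$$E\big(V(\phi^i_{t+1})\mid\mathcal F_t\big)\le V(\theta^i_t)-\alpha|\theta^i_t|^2+a\alpha^2E\big(|\xi^i_{t+1}|^2\mid\mathcal F_t\big).$$

Jensen's inequality for the convex function $V+b|\cdot|^2$, together with (W), gives

$$\sum_iV(\theta^i_t)\le\sum_iV(\phi^i_t)+b\sum_i\big(|\phi^i_t|^2-|\theta^i_t|^2\big).$$

Summing yields $R_T\le V(\theta_0)+aQ_T+bD_T$. For a single run the second inequality is not needed, so $V\in\mathcal C(a,\infty)$ suffices.

**Statement 1 implies statement 2.** First take a single run with $\alpha\xi_1=\pm x$, the sign being fair, and no later noise. Statement 1 gives $\frac\alpha2\sum_{n\ge0}|F^nx|^2\le a|x|^2$. Hence

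$$F^nx\to0\quad\text{for every }x.\tag{7}$$

*Step 1: Moves and profits.* Take two disjoint copies of $\mathbb R^d$, with point masses $\delta_x$ and $\delta'_x$. They represent positions after and before averaging, respectively. Let $\mathcal M$ be the vector space of finitely supported signed measures on their union with total mass zero.

For $x\in\mathbb R^d$ and a centered random vector $\eta$ with finitely many values, define two *moves*:

| Move | Element of $\mathcal M$ | Profit |
|---|---|---|
| update | $\delta_x-E\delta'_{Fx+\eta}$ | $\alpha\lvert x\rvert^2-aE\lvert\eta\rvert^2$ |
| averaging | $E\delta'_{x+\eta}-\delta_x$ | $-bE\lvert\eta\rvert^2$ |

For $m\in\mathcal M$, let $\Pi(m)$ be the supremum of $\sum\lambda_kr_k$ over all finite representations $m=\sum\lambda_km_k$. Here $\lambda_k\ge0$, and $m_k$ is a move with profit $r_k$.

*Step 2: $\Pi(0)=0$.* The empty sum gives $\Pi(0)\ge0$. Suppose that $\sum\lambda_km_k=0$ and $\sum\lambda_kr_k>0$. Comparing masses on the first copy shows that the update moves and the averaging moves have the same total weight. Normalize it to one.

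Drawing an update move with these weights gives a pair $(X,Z)=(x,Fx+\eta)$. Drawing an averaging move gives a pair $(X',Z')=(x,x+\eta)$. The relation $\sum\lambda_km_k=0$ says that $X$ and $X'$ have the same law, and so do $Z$ and $Z'$. Moreover,

$$E(Z\mid X)=FX,\qquad E(Z'\mid X')=X',$$

$$r:=\alpha E|X|^2-aE|Z-FX|^2-bE|Z'-X'|^2>0.$$

Alternating the two couplings gives a finite-state Markov chain $Z_1,X_1,Z_2,X_2,\dots$ in which $(X_t,Z_t)\sim(X',Z')$ and $(X_t,Z_{t+1})\sim(X,Z)$.

We now build a network. Give each agent an independent copy of the chain and an independent fair sign $\epsilon^i$. Let $\mathcal F_0$ be trivial. For $t\ge1$, let $\mathcal F_t$ be generated by the signs and the chains up to $X_t$. Put $\alpha\xi^i_1=\epsilon^iZ^i_1$.

Agents with $\epsilon^i=-1$ receive no further noise and are never averaged. Call the others *active*. For them put

$$\alpha\xi^i_{t+1}=Z^i_{t+1}-FX^i_t\qquad(t\ge1),$$

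and let $W_t$ average over the active agents that share a value of $X^i_t$. Both (N1) and (W) hold.

Let $e_t$ be the maximum of $|\theta^i_t-X^i_t|$ over active agents, with $e_0=0$. For an active agent,

$$|\phi^i_{t+1}-Z^i_{t+1}|\le(1+\alpha L)e_t.$$

By the strong law, the mean of $Z^i_t$ over the block $\{X^i_t=x\}$ tends to $E(Z'\mid X'=x)=x$ as $N\to\infty$. There are finitely many blocks. By induction, each $e_t$ is bounded uniformly in $N$ and tends to $0$ almost surely. For fixed $T$, dominated convergence gives

$$\liminf_{N}R_T\ge\tfrac{T-1}2\,\alpha E|X|^2,\qquad \lim_ND_T=\tfrac T2E|Z'-X'|^2,$$

while

$$Q_T=E|Z|^2+\tfrac{T-1}2E|Z-FX|^2.$$

Therefore $\liminf_N(R_T-aQ_T-bD_T)\ge\frac12Tr-O(1)$. For large $T$ this contradicts statement 1.

*Step 3: Every $m\in\mathcal M$ has a representation.* Let $\mathcal K$ be the convex cone generated by the moves. If $\nu$ and $\tilde\nu$ are finitely supported probability measures on the second copy, with means $x$ and $Fx$, then $\nu-\tilde\nu$ is the sum of an averaging move and an update move.

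Take $x=0$. It follows that $\mathcal K$ contains every finitely supported measure on the second copy with zero mass and zero first moment. Indeed, adding a common atom to its positive and negative parts centers both.

Next, $\delta'_x-\delta'_{Fx}\in\mathcal K$ has first moment $x-Fx$. These vectors generate $\mathbb R^d$ as a convex cone. Otherwise some $p\ne0$ would satisfy $\langle p,x-Fx\rangle\le0$ for all $x$. Then $\langle p,F^np\rangle\ge|p|^2$ for all $n$, contrary to (7).

So $\mathcal K$ contains all elements of $\mathcal M$ carried by the second copy. Finally, positive and negative atoms on the first copy can be removed by subtracting nonnegative multiples of the moves $\delta_x-\delta'_{Fx}$ and $\delta'_x-\delta_x$. Hence $\mathcal K=\mathcal M$.

*Step 4: Construction of $V$.* The function $\Pi$ is superadditive and positively homogeneous. Step 3 gives $\Pi>-\infty$, and Step 2 gives $\Pi(m)+\Pi(-m)\le0$. So $\Pi$ is finite, and the Hahn–Banach theorem provides a linear functional $\ell\ge\Pi$ on $\mathcal M$.

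Put $u(x)=\ell(\delta_x-\delta_0)$ and $w(x)=\ell(\delta'_x-\delta_0)$. Evaluating $\ell$ on the moves gives, for all $x$ and $\eta$,

$$\begin{aligned}u(x)&\ge\alpha|x|^2+Ew(Fx+\eta)-aE|\eta|^2,\\ u(x)&\le Ew(x+\eta)+bE|\eta|^2.\end{aligned}\tag{8}$$

With $\eta$ ranging over centered, finitely valued random vectors, define

$$U(x)=\sup_\eta\big[Ew(x+\eta)-aE|\eta|^2\big],\qquad\tilde V(x)=\inf_\eta\big[EU(x+\eta)+bE|\eta|^2\big].$$

The function $U-a|\cdot|^2$ is the concave envelope of $w-a|\cdot|^2$. It is nowhere $-\infty$, and by (8) it is finite at $0$. Concavity on the segment from $-x$ to $x$ shows that it is finite everywhere. Since $U\ge w$, (8) also gives $u\le\tilde V\le U$.

The function $\tilde V+b|\cdot|^2$ is the convex envelope of $U+b|\cdot|^2$, so it is convex. On the other hand,

$$\tilde V(x)-a|x|^2=\inf_\eta\Big[E\big(U-a|\cdot|^2\big)(x+\eta)+(a+b)E|\eta|^2\Big]$$

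is an infimum of concave functions, so it is concave. By (8),

$$\tilde V(Fx)\le U(Fx)\le u(x)-\alpha|x|^2\le\tilde V(x)-\alpha|x|^2.$$

Continuity and (7) now give $\tilde V\ge\tilde V(0)$. Thus $V=\tilde V-\tilde V(0)$ lies in $\mathcal C(a,b)$ and satisfies (5).

**Necessity for a single run.** Define

$$V(x)=\sup E\sum_{t=1}^T\big(\alpha|\theta_t|^2-a|\eta_t|^2\big),\qquad\theta_1=x+\eta_1,\quad\theta_{t+1}=F\theta_t+\eta_{t+1}.$$

The supremum is over $T\ge1$ and finitely valued martingale differences $\eta_t$. Clearly $V\ge0$, and the hypothesis gives $V(0)=0$. Choosing $\eta_1=0$ gives (5).

Since $E|\eta_1|^2=E|\theta_1|^2-|x|^2$, the quantity $V(x)-a|x|^2$ is the supremum of an expected payoff that does not involve $x$, subject to $E\theta_1=x$. Any two competing processes can be mixed by an initial coin toss, after extending the shorter one with zero noise. So $V-a|\cdot|^2$ is concave. As above, finiteness at $0$ implies finiteness everywhere. ∎

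### 6.3 Proof of Theorem 2

By Theorem 1 and scaling, $1/\Gamma_\alpha$ is the supremum of those $r\ge0$ for which some $V\in\mathcal C(1,1)$ satisfies

$$V(F\theta)\le V(\theta)-r\alpha|\theta|^2.\tag{9}$$

Similarly, $1/M$ is the supremum of those $r\ge0$ for which some $V\in\mathcal C(1,1)$ satisfies $\dot V\le-r|\theta|^2$. Every $V$ in this class obeys

$$\big|V(F\theta)-V(\theta)-\alpha\langle\nabla V(\theta),f(\theta)\rangle\big|\le\alpha^2K^2|\theta|^2.$$

This proves the first assertion.

The numbers $1/G_\alpha$ and $1/M_+$ have the same descriptions with $\mathcal C(1,\infty)$. Inequality (4) then gives $1/G_\alpha\ge1/M_+-\alpha K^2$.

For the remaining inequality, let $V\in\mathcal C(1,\infty)$ satisfy (9). We may assume $r>11\alpha KL$. Since $\alpha L\le1/2$, every $y\ne0$ can be written $y=F\theta$, with

$$|\theta|/2\le|y|\le(1+\alpha K)|\theta|.$$

For $p\in\partial V(y)$, inequalities (4) and (9) give

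$$-\langle p,f(\theta)\rangle\ge(r-\alpha K^2)|\theta|^2.$$

As $|p|\le2|y|\le3|\theta|$, this implies $r-\alpha K^2\le3K$. We also have $|\theta|^2\ge(1-2\alpha K)|y|^2$ and $|f(y)-f(\theta)|\le2\alpha KL|y|$. Therefore

$$-\langle p,f(y)\rangle\ge\big(r-\alpha K^2-6\alpha K^2-4\alpha KL\big)|y|^2\ge(r-11\alpha KL)|y|^2.\qquad∎$$

### 6.4 A family of planar fields

Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,\frac12]$ and equals $1$ on $[1,\infty)$. For $h\in C_c^\infty((0,\infty))$ and $\theta=(y,z)$, put

$$\psi(u)=h(|u|)\,(1,\ 2\operatorname{sgn}u),\qquad f(y,z)=-(y,z)+y\chi(y)\,\psi\Big(\frac z{\varepsilon y}\Big).\tag{10}$$

The second term is taken to be zero for $y\le1/2$. It is supported in two thin wedges on either side of the positive $y$-axis.

**Lemma 3.** *There are $\varepsilon_0>0$ and $C$, depending only on $h$, such that for $0<\varepsilon\le\varepsilon_0$ the field (10) is $C^\infty$, satisfies (F1)–(F3), and obeys*

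$$|f(\theta)|\le C|\theta|,\qquad|\partial_yf|\le C,\qquad|\partial_zf|\le C/\varepsilon.\tag{11}$$

*The function $V=y^2+z^2-y_+|z|$ lies in $\mathcal C(\frac32,\infty)$, and satisfies $\frac12|\theta|^2\le V\le|\theta|^2$ and $\dot V\le-|\theta|^2$.*

*Proof.* With $u=z/(\varepsilon y)$, the partial derivatives of the second term in (10) are $(\chi+y\chi')\psi-\chi u\psi'$ and $\chi\psi'/\varepsilon$. This gives (11). That term is homogeneous of degree one for $y\ge1$, and the rest of its support is bounded. This gives (F3).

The bounds on $V$ are immediate. Membership in $\mathcal C(\frac32,\infty)$ follows from the convexity of

$$\tfrac32|\theta|^2-V=\tfrac12\big[(y_++|z|)^2+y_-^2\big].$$

By homogeneity, $\langle p,\theta\rangle=2V(\theta)$ for $p\in\partial V(\theta)$. So $\dot V=-2V\le-|\theta|^2$ wherever the second term in (10) vanishes.

Elsewhere $y>0$ and $0<|z|\le C\varepsilon y$. There $V$ is smooth, and $\langle\nabla V,(1,2\operatorname{sgn}z)\rangle=3|z|$. Hence, for small $\varepsilon$,

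$$\dot V\le-2|\theta|^2+(2+3\max|h|)\,y|z|\le-|\theta|^2.$$

Finally $\dot V\le-V$, which gives (F2) with $\mu=\sqrt2$ and $\gamma=1/2$. ∎

This $V$ has a concave ridge along the positive $y$-axis. Splitting a point across the ridge lowers $V$ to first order. Averaging two points across it raises $V$ to first order.

### 6.5 Proof of Theorem 3

**The upper bound.** Clearly $M_+\le M$. Let $V\in\mathcal C(a,\infty)$ satisfy $\dot V\le-|\theta|^2$. Put $\lambda=6La^2$, so that $\lambda\ge3a$ by Lemma 1, and define

$$U(x)=\max_y\big[V(y)-\lambda|y-x|^2\big].$$

Then $U\ge0$ and $U(0)=0$. The bracket is strongly concave in $y$, and its maximizer satisfies $p:=2\lambda(y-x)\in\partial V(y)$. Keeping $y$ fixed gives the lower bound below, and (4) gives the upper bound:

$$-\lambda|v|^2\le U(x+v)-U(x)-\langle p,v\rangle\le\max_k\big[a|k|^2-\lambda|k-v|^2\big]=\frac{a\lambda}{\lambda-a}|v|^2.$$

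Thus $\nabla U(x)=p$ and $U\in\mathcal C(\frac32a,\lambda)$. Since $|p|\le2a|y|$, we have $|x|\le\frac43|y|$, and

$$\langle p,f(x)\rangle\le-|y|^2+\frac{L|p|^2}{2\lambda}\le-\tfrac23|y|^2\le-\tfrac38|x|^2.$$

So $\frac83U$ lies in $\mathcal C(4a,16La^2)$ and has decay rate one. As $4a\le8La^2$, it follows that $M\le16La^2$.

**The equality cases.** If $f$ is linear, the function $V_0$ in (6) lies in $\mathcal C(a,0)$ and has $\dot V_0=-|\theta|^2$.

If $d=1$, Lemma 1 gives $|f(\theta)|\ge|\theta|/(2a)$. Also $\theta f(\theta)<0$ for $\theta\neq0$, since otherwise $V$ would decrease strictly along a half-line leaving the origin. So $a\theta^2$ has decay rate one. In both cases $M\le M_+$.

**Sharpness.** Take (10) with $h(1)=2$ and $\varepsilon\le\min(\varepsilon_0,1)$. Lemma 3 gives $M_+\le3/2$. On the $y$-axis $f(\theta)=-\theta$, so Lemma 1 gives $M_+\ge1/2$.

Consider $x_0=(1,0)$ and $x_\pm=(1,\pm\varepsilon)$. We have $f(x_0)=(-1,0)$ and $f(x_\pm)=(1,\pm(4-\varepsilon))$, so

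$$f(x_+)+f(x_-)+2f(x_0)=0.$$

Let $U\in\mathcal C(a,a)$ satisfy $\dot U\le-|\theta|^2$, and take the inner product of this identity with $\nabla U(x_0)$. Since $|\nabla U(x_\pm)-\nabla U(x_0)|\le2a\varepsilon$ and $|f(x_\pm)|\le5$, we obtain $0\le-4+20a\varepsilon$. Hence $M\ge1/(5\varepsilon)$, while (F1) holds with $L=C/\varepsilon$.

For $d>2$, append the coordinates $f_j=-\theta_j$ and add $\sum_{j>2}\theta_j^2$ to $V$. ∎

### 6.6 Proof of Theorem 4

Choose $a>M_+$ with $\alpha K^2a\le1/4$, and $V\in\mathcal C(a,\infty)$ with $\dot V\le-|\theta|^2$. Let bars denote means over the agents, and put

$$S_t=\frac1N\sum_i|\theta^i_t-\bar\theta_t|^2,\qquad m_t=|\bar\theta_t|^2+S_t,\qquad\bar f_t=\frac1N\sum_if(\theta^i_t).$$

Then $\bar\theta_{t+1}=\bar\theta_t+\alpha(\bar f_t+\bar\xi_{t+1})$, with $|\bar f_t-f(\bar\theta_t)|\le L\sqrt{S_t}$ and $|\bar f_t|^2\le K^2m_t$. By (4) and Lemma 1,

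$$\frac{V(\bar\theta_t+\alpha\bar f_t)-V(\bar\theta_t)}\alpha\le-|\bar\theta_t|^2+2aL|\bar\theta_t|\sqrt{S_t}+\frac{m_t}4\le-\frac{m_t}2+7a^2L^2S_t.$$

The last step uses $2aL|\bar\theta_t|\sqrt{S_t}\le\frac14|\bar\theta_t|^2+4a^2L^2S_t$ and $aL\ge1/2$. The noise adds at most $a\alpha^2E|\bar\xi_{t+1}|^2$ to the expected value of $V$. Summing,

$$\tfrac12R_T\le a|\theta_0|^2+\frac aNQ_T+7\alpha a^2L^2\sum_{t<T}ES_t.\tag{12}$$

Now $S_{nH}=0$. For $t=nH+k$ with $0<k<H$, compare each agent with $F^k\bar\theta_{nH}$. In one step, the expected squared difference is multiplied by at most $(1+\alpha L)^2$, and that step's noise energy is added. Since $\alpha HL\le1$, we get $ES_t\le e^2(Q_t-Q_{nH})$. Therefore

$$\sum_{t<T}ES_t\le e^2(H-1)Q_T.$$

Substitute in (12), use $14e^2<104$, and let $a\downarrow M_+$. Under (N2) we have $Q_T\le\alpha\sigma^2(\alpha T+R_T)$, which gives the last assertion. ∎

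### 6.7 Proof of Theorem 5

**Choice of $h$.** Let $Z$ be standard normal. Put $X_H=\sqrt{\kappa}\,Z$, where $\kappa$ is independent of $Z$ and uniform on $\{0,1/H,\dots,(H-1)/H\}$. For $H=\infty$, let $\kappa$ be uniform on $[0,1]$. Define $\bar\psi(u)=E\psi(u+X_H)$. Its second component is odd, and

$$\bar\psi_1(0)=Eh(|X_H|),\qquad\bar\psi_2'(0)=2Eh'(|X_H|).$$

On $(0,\infty)$, the law of $|X_H|$ has a smooth positive density $q$ with Gaussian decay. The two displayed functionals of $h$ are linearly independent, since otherwise $q'$ would be a constant multiple of $q$. So we can choose $h$ with $\bar\psi_1(0)>4$ and $\bar\psi'_2(0)<-2$.

As $X_H\to X_\infty$ in law, the choice for $H=\infty$ works for all large $H$. Finitely many functions $h$ therefore cover all $H\ge2$, and the constants below are absolute. The derivatives of $\bar\psi$ are bounded by those of $\psi$, so there is a $\delta\in(0,1]$ with

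$$\bar\psi_1(u)\ge3,\qquad-C\le\bar\psi_2'(u)\le-1\qquad\text{for }|u|\le\delta.\tag{13}$$

Let $f$ be the field (10), and $V$ the function of Lemma 3.

**Statement 1.** In both cases each agent follows (1) with conditional noise variance at most $2\varsigma^2|\theta_t|^2$. We have $\alpha\varsigma^2=\varepsilon/\tau\le c$ and $\alpha\le c$. For small $c$, (4) gives

$$E\big(V(\theta_{t+1})\mid\mathcal F_t\big)\le V(\theta_t)-\alpha\big[1-\tfrac32\alpha(K^2+2\varsigma^2)\big]|\theta_t|^2\le(1-\alpha/2)V(\theta_t).$$

Now use $\frac12|\theta|^2\le V\le|\theta|^2$.

**Statement 2.** Let $\Lambda=\{(y,z):y\ge1,\ |z|\le\delta\varepsilon y\}$. Call the $H$ steps between two averagings a *round*.

*Claim.* A round that starts at $(y_0,z_0)\in\Lambda$ ends at a point of $\Lambda$ with $y\ge(1+\tau\varepsilon)y_0$, except on an event of conditional probability at most $C/(N\tau^2)$.

To prove this, divide all iterates by $y_0$. The form of the noise and the bounds (11) are unchanged. The rescaled field, still written $f$, satisfies

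$$f(1,z)=-(1,z)+\psi(z/\varepsilon).$$

The round starts at $x_0=(1,\varepsilon u)$ with $|u|\le\delta$. Let $x_0,\dots,x_H$ be the path of one agent before averaging, and let $\|\cdot\|_2$ denote the $L^2$ norm.

Recall that $\alpha H=\tau\varepsilon$ and $\alpha^2\varsigma^2H=\varepsilon^2$. From

$$\|x_{k+1}\|_2^2\le\big[(1+\alpha K)^2+2\alpha^2\varsigma^2\big]\|x_k\|_2^2$$

we get $\|x_k\|_2\le C$, and then $\|x_k-x_0\|_2\le C\varepsilon$, for $k\le H$.

Put $B_k=\alpha\varsigma\sum_{j=1}^k\zeta_j$. Then

$$x_k-x_0-B_k=\alpha\sum_{j<k}f(x_j)+\alpha\varsigma\sum_{j<k}(|x_j|-1)\zeta_{j+1}.$$

The right side has $L^2$ norm at most $C\tau\varepsilon+C\varepsilon^2\le C\tau\varepsilon$. Write $B_{k,2}$ for the second coordinate of $B_k$. The separate bounds on $\partial_yf$ and $\partial_zf$ in (11) give

$$\big\|f(x_k)-f(1,\varepsilon u+B_{k,2})\big\|_2\le C\varepsilon+\frac C\varepsilon\,\tau\varepsilon\le C\tau.$$

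The variable $B_{k,2}/\varepsilon$ is centered normal with variance $k/H$. Summing over $k<H$,

$$Ex_H=x_0+\tau\varepsilon\big[(-1,0)+\bar\psi(u)+O(\tau)\big].$$

Take $c$ so small that the error in the bracket has norm at most $\delta/4$.

The round ends at the mean $(y',z')$ of $N$ independent copies of $x_H$, each of variance at most $C\varepsilon^2$. By Chebyshev's inequality, this mean is within $\delta\tau\varepsilon/4$ of $Ex_H$, except with probability at most $C/(N\tau^2)$. In that case

$$(y',z')=x_0+\tau\varepsilon\big[(-1,0)+\bar\psi(u)+e\big],\qquad|e|\le\delta/2.$$

For small $c$, (13) and $\bar\psi_2(0)=0$ give

$$y'\ge1+\tau\varepsilon,\qquad|z'|/\varepsilon\le(1-\tau)\delta+\tau\delta/2\le\delta.$$

This proves the claim.

Since $(1,0)\in\Lambda$, applying the claim to $n$ successive rounds gives the stated probability bound. If $N\ge2C/(\tau^3\varepsilon)$, each round succeeds with conditional probability at least $1-\tau\varepsilon/2$. Therefore

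$$E|\theta^i_{nH}|^2\ge(1-\tau\varepsilon/2)^n(1+\tau\varepsilon)^{2n}\ge(1+\tau\varepsilon)^n.\qquad∎$$

## 7. Future Work

**Prescribed weights.** The converse in Theorem 1 uses weights that depend on the history. Theorem 5 shows that prescribed weights can already detect the gap between $M_+$ and $M$ for some fields. It does not identify their worst-case gain for a given field.

**A fixed number of agents.** Restricting to networks with at most $N$ agents gives gains that increase from $G_\alpha$ to $\Gamma_\alpha$. We do not know how fast they approach the limit.

**Other norms.** Step 4 of the proof of Theorem 1 uses the Euclidean identity $E|x+\eta|^2=|x|^2+E|\eta|^2$. An exact counterpart in the maximum norm would be useful in reinforcement learning.
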